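\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
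\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Replacement Proof of the Replica Formula for\\ Rectangular Spiked Matrix Models\\ with Rotationally Invariant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Skerk, Barbier, Camilli, Ma and Zhang used the replica method to predict the mutual information and the minimum mean squared error of the rectangular rank-one spiked model with noise from a trace ensemble. We prove their mutual information formula at every signal-to-noise ratio and for all priors of finite variance, together with its saddle point equations and the predicted error under infinitesimal side information. The proof has two steps. For Gaussian priors, two matching entropy bounds give the answer. The Gaussian coordinates are then replaced one at a time by coordinates with the true prior, and a penalized mutual information stays asymptotically constant during the replacement. No analytic continuation in the number of replicas, spherical integral or functional order parameter is needed. We also show that the error formula can fail when the side information is omitted.
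\end{abstract}

\section{Introduction}

A basic task in high-dimensional statistics is to recover a low-rank signal from a noisy matrix. In the rectangular rank-one model one observes
\begin{align}
\bY=\frac{\lambda}{N}\bu\bv^{\top}+\bZ\in\R^{N\times M},\label{eq:model}
\end{align}
where $\bu$ and $\bv$ have i.i.d.\ entries with known priors and $\lambda\ge0$ is the signal-to-noise ratio (SNR). For i.i.d.\ Gaussian noise, the limiting mutual information and minimum mean squared error (MMSE) are known rigorously \cite{miolane,layered}. Those proofs use Gaussian integration by parts in the entries of $\bZ$, which is not available for general rotationally invariant (RI) noise.

For RI noise, spectral estimators were analyzed in \cite{bgn}, and an orthogonal approximate message passing (OAMP) algorithm with a rigorous state evolution was given in \cite{oamp}. The information-theoretic limits were predicted by the replica method in \cite{bcms,bcxm} for symmetric matrices, and by Chen, Skerk, Barbier, Camilli, Ma and Zhang \cite{source} for \eqref{eq:model}. The computation in \cite{source} extremizes over six matrix-valued functions and evaluates an inhomogeneous spherical integral. Its authors present it as non-rigorous, and we know of no other derivation. In the neighbouring problem of linear regression with an RI design, the replica formula has been proved for special ensembles \cite{bmmk} and at high temperature \cite{lfsw}. The pressure of RI Ising spin glasses at all temperatures is the subject of \cite{openai}, which we do not use.

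The work closest in spirit to ours is that of Reeves \cite{reeves}. He postulated formulas for orthogonally invariant networks on the basis of Gaussian side channels, concentration of the information density and conditional central limit theorems. Our potential has the expectation consistent form of \cite{ec}. We also borrow Lindeberg's replacement scheme, the Gaussianity of random projections \cite{df}, the adaptive choice of a side channel \cite{adaptive}, and the idea from the Hamilton--Jacobi approach \cite{mourrat} of examining a free energy where a smooth function touches it.

\textit{Contributions}. We prove the variational formula and the saddle point equations of \cite{source}. The new step is an invariance principle. Suppose that $n$ coordinates of the signal are Gaussian and are also observed through a scalar channel of SNR $\rho$. By rotational invariance, the rest of the data act on one of these coordinates as a second scalar Gaussian channel, with some SNR $a$. Giving that coordinate its true prior and deleting its extra observation changes the mutual information by an explicit amount $g(a,\rho)$. Put $G(\rho)=\sup_a g(a,\rho)$, and choose $\rho$ to minimize the mutual information plus $nG(\rho)$. This choice forces $g(a,\rho)=G(\rho)$, so the minimum does not depend on $n$ to leading order. Only Gaussian priors then have to be computed. The resulting formula involves scalar parameters only, and we check that it equals the functional of \cite{source}.

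\textit{Status of the Results}. All numbered statements are proved. Assumption~\ref{ass} spells out the regularity and confinement conditions that \cite{source} refers to as standard. It requires neither a convex potential nor a connected spectrum. The MMSE formula is stated in \cite{source} in two forms regarded as equivalent, one with infinitesimal side information and one without. We prove the first. The second is false in general (Proposition~\ref{prop:counter}), and we do not determine exactly when it holds.

\textit{Organization}. Sections~\ref{sec:prelim} and~\ref{sec:model} give the tools and the model. Section~\ref{sec:results} states the results, Section~\ref{sec:oamp} relates them to OAMP, and Section~\ref{sec:proof} proves them. The appendices contain a log-gas estimate, the comparison with the functional of \cite{source}, and the counterexample.

\section{Preliminaries}\label{sec:prelim}

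The symbol $\bullet$ stands for $\su$ or $\sv$, with $\alpha_{\su}=1$ and $\alpha_{\sv}=\alpha$. Constants $C,c>0$ do not depend on $N$. We write $\bsig=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and index $2\times2$ matrices by $\su,\sv$.

\textit{Spectral Transforms}. We write $\cS_\mu(\zeta)=\int(\zeta-\gamma)^{-1}\mu(\dd\gamma)$. If $\mu$ has an $L^2$ density, then $\cS_\mu(\gamma+\ii0)$ exists almost everywhere. Its imaginary part is $-\pi\mu(\gamma)$, and its real part is the principal value integral, which is a bounded antisymmetric operator on $L^2(\R)$.

\textit{Scalar Channels}. Let $X\sim P$ have second moment one and positive variance. Let $i(a)$ and $\mmse(a)$ be the mutual information and the MMSE of the channel $y=\sqrt aX+\xi$, $\xi\sim\cN(0,1)$. Both are continuous on $[0,\infty)$, and for $a>0$ we have $i'=\frac12\mmse$ and $\mmse'=-\E[\Var(X|y)^2]$ \cite{gwsv}. Define
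\begin{align}
r(a)=\frac1{\mmse(a)}-a-1,\qquad g(a,\rho)=i(a)-\frac12\log(1+a+\rho),\qquad G(\rho)=\sup_{a\ge0}g(a,\rho).\label{eq:scalar}
\end{align}
Then $r(0)\ge0$, and $r$ is nondecreasing by Jensen's inequality. It is strictly increasing unless $\Var(X|y)$ is constant, that is, unless $P$ is Gaussian. The function $G$ is Lipschitz on $[0,\infty)$, and
\begin{align}
\partial_ag(a,\rho)\ \text{has the sign of}\ \rho-r(a).\label{eq:sign}
\end{align}
If $P$ has finite Fisher information $J$, the van Trees inequality $\mmse(a)\ge1/(a+J)$ shows that $r$ is bounded.

\textit{Information Densities}. The information density of a signal $\bx$ and data $\cD$ is $\iota=\log[p(\cD|\bx)/p(\cD)]$, and its mean is the mutual information. A \emph{replica} $\bx'$ is a sample from the posterior, and $\langle\cdot\rangle$ denotes the average over it. The pairs $(\bx',\cD)$ and $(\bx,\cD)$ have the same law (the Nishimori identity). For probability densities $p,q$, Markov's inequality gives
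\begin{align}
\Pb_p\big(\log(q/p)>t\big)\le e^{-t},\qquad\text{hence}\qquad\E_p|\log(p/q)|\le\mathrm{KL}(p\|q)+2.\label{eq:markov}
\end{align}
Let $\cA$ be an event that is independent of $\bx$ and determined by $(\bx,\cD)$. By Bayes' rule, the information density under $\Pb(\cdot|\cA)$ is
\begin{align}
\iota-\log p_{\cA},\qquad\text{where }p_{\cA}=\Pb(\cA|\cD)\text{ and }\E\big[1_{\cA}|\log p_{\cA}|^k\big]=\E\big[p_{\cA}|\log p_{\cA}|^k\big]\le1\quad(k=1,2).\label{eq:cond}
\end{align}

\textit{Two Classical Facts}. The Poincar\'e inequality $\Var\phi\le\kappa\E\|\nabla\phi\|^2$ is stable under products. It holds with $\kappa=C/N$ for Haar measure on $SO(N)$ \cite{agz}, and with a finite $\kappa$ for any law whose density relative to $\cN(0,1)$ is bounded above and away from zero \cite{bgl}. Cram\'er's theorem states that if a sum of two independent real variables is Gaussian, then each is Gaussian, possibly degenerate \cite[Sec.~XV.8]{feller}.

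\section{The Rectangular Rank-One Spiked Matrix Model}\label{sec:model}

Let $M/N\to\alpha\in(1,\infty)$. The priors $P_{\su},P_{\sv}$ have second moment one and positive variance, and $i_\bullet,r_\bullet,g_\bullet,G_\bullet$ are the corresponding scalar functions. The noise is independent of $\bx=(\bu,\bv)$ and has density proportional to $e^{-NH(\bZ)}$, where $H(\bZ)=\frac12\Tr V(\bZ\bZ^\top)$. Its vector of singular values is $\bs$. Put $Q(\gamma)=V(\gamma)-(\alpha-1)\log\gamma$.

\begin{assumption}\label{ass}
The potential $V$ is analytic on $(0,\infty)$. The empirical spectral law of $\bZ\bZ^\top$ converges in probability to a measure $\mu$ with an $L^2$ density and compact support in $(0,\infty)$. This is the equilibrium measure: with $U(\zeta)=\int\log|\zeta-\gamma|\,\mu(\dd\gamma)$ and a suitable constant $\ell$, the function $W=Q-2U-\ell$ is nonnegative and vanishes on $\supp\mu$. The potential is confining:
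\begin{align*}
\liminf_{\gamma\to0}W(\gamma)>0,\qquad\liminf_{\gamma\to\infty}W(\gamma)/\log\gamma>0.
\end{align*}
If $V$ is unbounded below near $0$, we also take $M\ge\alpha N$, so that the density is normalizable.
\end{assumption}

For $h=(h_{\su},h_{\sv})\in[0,\infty)^2$ we allow side information $\by^h=\sqrt h\,\bx+\bz^h$. Here $\bz^h$ is an independent standard Gaussian vector, and $\sqrt h$ multiplies $\bu$ by $\sqrt{h_{\su}}$ and $\bv$ by $\sqrt{h_{\sv}}$. Let $\iota_N(h)$ be the information density of $\bx$ and $(\bY,\by^h)$. The free entropy of \cite{source} is $f_N=-\E\iota_N(0)/N=-I(\bx;\bY)/N$.

The noise enters the answer through the following functions of \cite{source}:
\begin{align*}
\cJ_{\sv\sv}(\gamma)=\lambda^2\int\Big[\gamma\frac{V'(\gamma)-V'(t)}{\gamma-t}+V'(t)\Big]\mu(\dd t),\qquad\cJ_{\su\su}(\gamma)=\cJ_{\sv\sv}(\gamma)+\lambda^2(\alpha-1)V'(\gamma).
\end{align*}
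Let $\tilde\mu=\alpha^{-1}\mu+(1-\alpha^{-1})\delta_0$ and $T_0=1+\lambda^2\int V'\dd\mu$, and set
\begin{align}
\bT(\gamma)=\begin{bmatrix}1+\cJ_{\su\su}(\gamma)&-\lambda\sqrt\gamma V'(\gamma)\\-\lambda\sqrt\gamma V'(\gamma)&1+\cJ_{\sv\sv}(\gamma)\end{bmatrix}\quad(\gamma\in\supp\mu),\qquad\bT(0)=T_0\bI.
\end{align}
We also write $\beta(s)=sV'(s^2)$, $c_1(s)=s\cS_\mu(s^2)$, $c_2(s)=c_1(s)+(\alpha-1)/s$, $\bC=\diag(c_1,c_2)$ and $D(s^2)=1-\lambda^2c_1(s)c_2(s)$.

\begin{lemma}\label{lem:T}
We have $T_0=D(0)=1+\lambda^2(\alpha-1)\int\gamma^{-1}\dd\mu$. For $\mu$-almost every $\gamma=s^2$, with $\bC$ evaluated at $s+\ii0$,
\begin{align}
\beta=c_1+\bar c_2,\qquad\bT=(\bI-\lambda\bC\bsig)^*(\bI-\lambda\bC\bsig),\qquad\det\bT=|D(\gamma+\ii0)|^2.\label{eq:factor}
\end{align}
\end{lemma}

\begin{proof}
The function $W$ is locally absolutely continuous and vanishes on $\supp\mu$. Hence $Q'=2\Re\cS_\mu(\cdot+\ii0)$ $\mu$-almost everywhere, which is the first identity in \eqref{eq:factor}. By antisymmetry, $\int Q'\phi\,\dd\mu=\iint\frac{\phi(\gamma)-\phi(t)}{\gamma-t}\mu(\dd\gamma)\mu(\dd t)$ for smooth $\phi$. Taking $\phi=1$ gives $\int Q'\dd\mu=0$, and hence the value of $T_0$. Taking $\phi(t)=(\zeta-t)^{-1}$ gives $\int\frac{Q'(\zeta)-Q'(t)}{\zeta-t}\mu(\dd t)=\cS_\mu(\zeta)\big(Q'(\zeta)-\cS_\mu(\zeta)\big)$. Therefore, for complex $s$ near the support,
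\begin{align}
\cJ_{\sv\sv}(s^2)=\lambda^2c_1(\beta-c_2),\qquad\cJ_{\su\su}(s^2)=\lambda^2c_2(\beta-c_1).\label{eq:J}
\end{align}
On the support these equal $\lambda^2|c_1|^2$ and $\lambda^2|c_2|^2$, which gives the factorization.
\end{proof}

\section{Information-Theoretic Results}\label{sec:results}

For $\rho\in[0,\infty)^2$ put $\bR=\diag(\rho_{\su},\rho_{\sv})$, $\bSig=(\bT+\bR)^{-1}$, and
\begin{align}
F(\rho)=\frac12\int\log\det(\bT+\bR)\,\dd\mu+\frac{\alpha-1}2\log(T_0+\rho_{\sv}),\qquad e_{\su}(\rho)=\int\Sigma_{\su\su}\dd\mu,\qquad e_{\sv}(\rho)=\int\Sigma_{\sv\sv}\dd\tilde\mu.
\end{align}
Thus $\partial F/\partial\rho_\bullet=\alpha_\bullet e_\bullet/2$. The saddle point equations for $\hat m_\bullet\ge0$ and $m_\bullet$ are
\begin{align}
1-m_\bullet=\mmse_\bullet(\hat m_\bullet)=e_\bullet(\rho),\qquad\text{where}\quad\rho_\bullet=(1-m_\bullet)^{-1}-\hat m_\bullet-1.\label{eq:SP}
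\end{align}
These are the equations of \cite[Result~2]{source}. Indeed, a Schur complement gives $\Sigma_{\bullet\bullet}=(1+\rho_\bullet-\cJ_\bullet)^{-1}$ for the functions $\cJ_{\su},\cJ_{\sv}$ defined there. So $1-m_\bullet=e_\bullet(\rho)$ is the Stieltjes form, also used there, of $\hat m_{\su}=-\mathcal R_{\cJ_{\su};\mu}(1-m_{\su})$ and $\hat m_{\sv}=-\mathcal R_{\cJ_{\sv};\tilde\mu}(1-m_{\sv})$. To each solution we attach the number
\begin{align}
\cP=F(\rho)+g_{\su}(\hat m_{\su},\rho_{\su})+\alpha g_{\sv}(\hat m_{\sv},\rho_{\sv}).
\end{align}

\begin{theorem}[Mutual Information]\label{thm:MI}
Under Assumption~\ref{ass}, for every $h$,
\begin{align}
\frac1N\iota_N(h)\ \xrightarrow{\ L^1\ }\ I(h):=\min_{\rho\in[0,\infty)^2}\big\{F(\rho+h)+G_{\su}(\rho_{\su})+\alpha G_{\sv}(\rho_{\sv})\big\}.\label{eq:main}
\end{align}
The system \eqref{eq:SP} has a solution, and $I(0)$ is the smallest value of $\cP$ among its solutions. At every solution, $-\cP$ equals the expression $\log\varphi_{\alpha,\lambda}+\psi_{\alpha,\lambda}+f_{\mathsf{RS}}$ of \cite[Result~1]{source}. Hence $f_N$ converges to the largest value of that expression over the solutions.
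\end{theorem}

\begin{theorem}[Overlaps and Minimum Mean Squared Error]\label{thm:MMSE}
Suppose also that a single solution $(m^*,\hat m^*)$ minimizes $\cP$. Let $h=(\eta,\eta)$, and let $(\bu',\bv')$ be a replica given $(\bY,\by^h)$. As $N\to\infty$ and then $\eta\downarrow0$,
\begin{align}
\frac{\bu^\top\bu'}N\xrightarrow{L^1}m^*_{\su},\qquad\frac{\bv^\top\bv'}M\xrightarrow{L^1}m^*_{\sv},\qquad\frac1{NM}\E\big\|\bu\bv^\top-\E[\bu\bv^\top|\bY,\by^h]\big\|_F^2\to1-m^*_{\su}m^*_{\sv}.\label{eq:mmse}
\end{align}
Precisely, the $\limsup$ in $N$ of each error tends to zero with $\eta$.
\end{theorem}

In particular, no estimator based on $\bY$ alone has asymptotic error below $1-m^*_{\su}m^*_{\sv}$. This bound need not be attained, even for the noise used in the first numerical example of \cite{source}. The obstruction is the unknown relative sign of several outliers, a problem identified in \cite{oamp}.

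\begin{proposition}\label{prop:counter}
Let $M=2N$, $\lambda=1$, $V(\gamma)=2\gamma^2-8\gamma+\log\gamma$ and $P_{\su}=P_{\sv}=\cN(0,1)$. Then \eqref{eq:SP} has a unique solution, but
$\liminf_N(NM)^{-1}\E\|\bu\bv^\top-\E[\bu\bv^\top|\bY]\|_F^2>1-m^*_{\su}m^*_{\sv}$.
\end{proposition}

\section{Algorithmic Results: Fixed Points of OAMP}\label{sec:oamp}

The factorization \eqref{eq:factor} also gives the equivalence, found in \cite{source}, between \eqref{eq:SP} and the fixed point equations of OAMP \cite{oamp}. The latter are written with three shrinkage functions. By Lemma~\ref{lem:T}, these are
\begin{align*}
\varphi_1=(\bT^{-1})_{\su\su},\qquad\varphi_2=\alpha^{-1}(\bT^{-1})_{\sv\sv},\qquad\varphi_3=\sqrt{\gamma/\alpha}\,(\bT^{-1})_{\su\sv}.
\end{align*}
The two spectral denoisers in those equations are then the diagonal entries of $(\bI+\bR\bT^{-1})^{-1}=\bI-\bR\bSig$. Their averages under $\mu$ and $\tilde\mu$ are $1-\rho_\bullet e_\bullet(\rho)$. With the channel parameter written as $\hat m_\bullet/(1+\hat m_\bullet)$, the fixed point equations become
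\begin{align*}
\rho_\bullet=r_\bullet(\hat m_\bullet),\qquad\frac1{1+\hat m_\bullet}=\frac{e_\bullet(\rho)}{1-\rho_\bullet e_\bullet(\rho)},
\end{align*}
which is \eqref{eq:SP}. By Theorem~\ref{thm:MMSE}, OAMP is therefore Bayes-optimal whenever its state evolution reaches the unique minimizer of $\cP$.

\section{Proof of the Information-Theoretic Results}\label{sec:proof}

\subsection{Reduction to a Regular Potential}

Call a potential \emph{regular} if it is smooth on $[0,\infty)$ and equals $\gamma$ for large $\gamma$. Let $K=\{W=0\}$, a compact subset of $(0,\infty)$, and let $V_0=V-W=(\alpha-1)\log\gamma+2U+\ell$. The next lemma, proved in Appendix~\ref{app:gas}, says that the potential matters only near $K$.

\begin{lemma}\label{lem:gas}
Let $\epsilon>0$, and let $\Lambda\subset(0,\infty)$ be a compact interval with $K$ in its interior. There is a regular potential $\hat V$, equal to $V$ near $K$, such that $\hat V-V_0$ has total variation at most $\epsilon$ on $\Lambda$ and the following hold.
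\begin{enumerate}
\item Under $\hat V$, the empirical law of $\bZ\bZ^\top$ tends to $\mu$, its spectrum lies in any given neighbourhood of $K$ with probability tending to one, and $\|\bZ\|_{\op}$ has bounded moments.
\item For all priors and all $h$, the two models can be coupled so that their information densities differ by $O(1)$ in $L^1$.
\end{enumerate}
\end{lemma}

It therefore suffices to prove \eqref{eq:main} for such potentials, and we use them until Section~\ref{sec:final}. The gradient $\nabla H(\bZ)=V'(\bZ\bZ^\top)\bZ$ then has operator norm at most $C\|\bZ\|_{\op}$. It is Lipschitz in Frobenius norm, being a block of the Lipschitz function $\beta$ applied to $\tilde\bZ=\left[\begin{smallmatrix}0&\bZ\\\bZ^\top&0\end{smallmatrix}\right]$. So for $\bE$ of rank at most two,
\begin{align}
|H(\bZ+\bE)-H(\bZ)|\le C\big(\|\bZ\|_{\op}\|\bE\|_F+\|\bE\|_F^2\big).\label{eq:H}
\end{align}
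As in \cite{pw}, this gives continuity in the prior. Write $\Delta(\bx)=\lambda\bu\bv^\top/N$.

\begin{lemma}\label{lem:cont}
Let the pairs $(x_j,\tilde x_j)$ be independent, with $\E x_j^2=\E\tilde x_j^2=1$ and $\E\|\bx-\tilde\bx\|^2\le\eta^2N$, where $\eta\le1$. If both signals are observed with the same noise, their information densities satisfy $\E|\iota_N(h)-\tilde\iota_N(h)|\le C\eta N+2$.
\end{lemma}

\begin{proof}
Let $\cD,\tilde\cD$ be the data and $p,\tilde p$ their densities. Then
$\iota_N-\tilde\iota_N=\log\frac{\tilde p(\tilde\cD)}{\tilde p(\cD)}+\log\frac{\tilde p(\cD)}{p(\cD)}$.
The positive part of the second term has mean at most one, by \eqref{eq:markov}. Let $(\bZ',\bz')$ be the noise that a replica assigns to $\tilde\cD$. It has the law of $(\bZ,\bz^h)$. By Jensen's inequality the first term is at most
\begin{align*}
\Big\langle NH\big(\bZ'+\Delta(\bx)-\Delta(\tilde\bx)\big)-NH(\bZ')+\tfrac12\|\bz'+\sqrt h(\bx-\tilde\bx)\|^2-\tfrac12\|\bz'\|^2\Big\rangle.
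\end{align*}
Since $\E\|\Delta(\bx)-\Delta(\tilde\bx)\|_F^2\le C\eta^2$, this has $L^1$ norm at most $C\eta N$ by \eqref{eq:H}. Now exchange $\bx$ and $\tilde\bx$.
\end{proof}

\subsection{Gaussian Priors}

\begin{lemma}\label{lem:gauss}
If both priors are $\cN(0,1)$, then $\iota_N(\rho)/N\to F(\rho)$ in $L^1$ for every $\rho\in[0,\infty)^2$. Moreover $e_\bullet(0)\le1$.
\end{lemma}

\begin{proof}
\textit{Step 1: the signal in the singular basis of $\bY$.} This resolvent computation follows \cite{bgn,oamp}. With probability tending to one, the spectra of $\bZ\bZ^\top$ and $\bY\bY^\top$ lie in a compact interval $\Lambda\subset(0,\infty)$ that does not depend on the choice of $\hat V$. For the lower end, let $\bm\Pi$ project onto the row space of $\bZ$. Then
\begin{align*}
\bY\bY^\top\succeq\bZ\Big(\bI-\frac{\bv\bv^\top}{\|\bv\|^2}\Big)\bZ^\top\succeq\Big(1-\frac{\|\bm\Pi\bv\|^2}{\|\bv\|^2}\Big)\bZ\bZ^\top,
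\end{align*}
and the last factor in parentheses tends to $1-1/\alpha$.

Write $\bY=\sum_{k\le N}\sqrt{\gamma_k}\,\bm a_k\bm b_k^\top$, and put $\bm\chi_k=(\bm a_k^\top\bu,\bm b_k^\top\bv)^\top$ and $\nu_N=N^{-1}\sum_k\bm\chi_k\bm\chi_k^\top\delta_{\gamma_k}$. Let $\bm X=\left[\begin{smallmatrix}\bu&0\\0&\bv\end{smallmatrix}\right]$, so that $\tilde\bY=\tilde\bZ+\lambda\bm X\bsig\bm X^\top/N$. Since $\bx$ is Gaussian and independent of $\bZ$, we have $N^{-1}\bm X^\top(s-\tilde\bZ)^{-1}\bm X\to\bC(s)$ in probability for nonreal $s$. The resolvent and determinant identities give
\begin{align}
\frac1N\bm X^\top(s-\tilde\bY)^{-1}\bm X\to\bB=(\bI-\lambda\bC\bsig)^{-1}\bC,\qquad\frac{\det(s^2-\bY\bY^\top)}{\det(s^2-\bZ\bZ^\top)}\to D(s^2).\label{eq:res}
\end{align}
On the real axis away from $0$, the matrix $\Im\bC$ is scalar, and
$\Im\bB=(\bI-\lambda\bC\bsig)^{-1}(\Im\bC)(\bI-\lambda\bsig\bar\bC)^{-1}$.
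By Stieltjes inversion and \eqref{eq:factor}, $\nu_N$ converges weakly in probability to a measure $\nu$ with absolutely continuous part $\bT^{-1}\mu$. The residue of $\bB$ at $0$ shows that the component $\bv_0$ of $\bv$ in $\ker\bY$ satisfies $\|\bv_0\|^2/N\to(\alpha-1)/T_0$. Counting total mass gives
\begin{align}
1-e_{\su}(0)=\nu^{\rm sing}_{\su\su}(\R)\ge0,\qquad\alpha(1-e_{\sv}(0))=\nu^{\rm sing}_{\sv\sv}(\R)\ge0.\label{eq:mass}
\end{align}

\textit{Step 2: $I(\bx;\bY)\le NF(0)+o(N)$.} The information is the entropy of $\bY$ minus that of $\bZ$. Bound the first by the cross entropy with the noise density:
\begin{align}
I(\bx;\bY)\le N\,\E[H(\bY)-H(\bZ)].\label{eq:cross}
\end{align}
Let $\xi_N(\gamma)$ be the number of eigenvalues of $\bZ\bZ^\top$ below $\gamma$ minus the same number for $\bY\bY^\top$. Interlacing of singular values gives $|\xi_N|\le1$. Also $H(\bY)-H(\bZ)=\frac12\int\hat V'\xi_N$, and the determinant ratio in \eqref{eq:res} is $\exp\int\xi_N(\gamma)(\gamma-s^2)^{-1}\dd\gamma$. Hence $\xi_N$ converges weakly in $L^2$, in probability, to a function $\xi$ supported in $\Lambda$ with $|\xi|\le1$ and $D(\zeta)=\exp\int\xi(\gamma)(\gamma-\zeta)^{-1}\dd\gamma$. In particular $\log|D(\cdot+\ii0)|\in L^2$. By antisymmetry and Lemma~\ref{lem:T},
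\begin{align*}
\int V_0'\xi=(\alpha-1)\log D(0)+2\int\log|D(\gamma+\ii0)|\,\mu(\dd\gamma)=2F(0).
\end{align*}
This identity is a sum rule of the kind studied in \cite{gnr}. Since $|\int(\hat V-V_0)'\xi|\le\epsilon$, and \eqref{eq:H} gives uniform integrability, \eqref{eq:cross} yields $\limsup I(\bx;\bY)/N\le F(0)+\epsilon$. By Lemma~\ref{lem:gas} the left side does not depend on $\epsilon$.

\textit{Step 3: a Gaussian trial posterior.} Let $\bTh(\gamma)$ be a continuous, bounded, uniformly positive definite $2\times2$ matrix function. Let $\hat p(\bx|\bY)$ be the centered Gaussian density under which the $\bm\chi_k$ and $\bv_0$ are independent, with precisions $\bTh(\gamma_k)$ and $T_0\bI$. Let $\hat p(\bx|\bY,\by^\rho)$ be its Bayes update, and put $\hat\iota(\rho)=\log[\hat p(\bx|\bY,\by^\rho)/p(\bx)]$. The $k$-th pair contributes
\begin{align*}
\tfrac12\log\det(\bTh+\bR)+\tfrac12\|\bm\chi_k\|^2-\tfrac12\big\|(\bTh+\bR)^{-1/2}(\bTh\bm\chi_k-\bR^{1/2}\bz_k)\big\|^2
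\end{align*}
to $\hat\iota(\rho)$, where the $\bz_k$ are standard Gaussian and independent of $(\bx,\bY)$. The kernel contributes analogously. By Step~1, $\hat\iota(\rho)/N$ converges in $L^1$ to
\begin{align*}
F_{\bTh}(\rho)=\frac12\int\log\det(\bTh+\bR)\,\dd\mu+\frac{\alpha-1}2\log(T_0+\rho_{\sv})+1-\frac12\Tr\int\Big[\bTh(\bTh+\bR)^{-1}\bTh\,\dd\nu+\bR(\bTh+\bR)^{-1}\dd\mu\Big].
\end{align*}
Choose a Borel set $\Omega\subset\supp\mu$ that carries $\mu$ and is null for $\nu^{\rm sing}$. Let $\bTh\succeq\eta\bI$ tend boundedly to $\bT1_\Omega+\eta\bI$, almost everywhere for $\mu+\Tr\nu$, and then let $\eta\downarrow0$. The trace tends to $2$, so $F_{\bTh}(\rho)\to F(\rho)$ for every $\rho$.

The mean of $\iota_N(\rho)-\hat\iota(\rho)$ is the average relative entropy of the true posterior with respect to the trial one. By the chain rule it is largest at $\rho=0$. So \eqref{eq:markov} and Step~2 give
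\begin{align*}
\E|\iota_N(\rho)-\hat\iota(\rho)|\le2+I(\bx;\bY)-\E\hat\iota(0)\le N\big(F(0)-F_{\bTh}(0)\big)+o(N).
\end{align*}
The coefficient of $N$ can be made arbitrarily small, which proves the lemma.
\end{proof}

\subsection{The Variational Problem}

Since $\bSig\preceq\bT^{-1}$ and $e_\bullet(0)\le1$, the functions $e_\bullet$ are continuous on $[0,\infty)^2$, so $F$ is $C^1$ there. Fix $\bar a\ge0$ with $1+\bar a\ge h_\bullet+T_{\bullet\bullet}$ on $\supp\tilde\mu$.

\begin{lemma}\label{lem:var}
The minimum in \eqref{eq:main} is attained in the box $\prod_\bullet[r_\bullet(0),r_\bullet(\bar a)]$. It is unchanged if the suprema defining $G_\bullet$ are restricted to $a\le\bar a$. For $h=0$, every minimizer in the box comes from a solution of \eqref{eq:SP}, and $I(0)$ is the smallest value of $\cP$.
\end{lemma}

\begin{proof}
We have $(T_{\bullet\bullet}+\rho_\bullet)^{-1}\le\Sigma_{\bullet\bullet}\le t/(1+\rho_\bullet t)$, where $t=(\bT^{-1})_{\bullet\bullet}$. Jensen's inequality and $e_\bullet(0)\le1$ give
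\begin{align}
(1+\bar a+\rho_\bullet)^{-1}\le e_\bullet(\rho+h)\le(1+\rho_\bullet)^{-1}.\label{eq:ebounds}
\end{align}
Vary one coordinate of $\rho$, drop its index, and use \eqref{eq:sign}. For $\rho\le r(0)$ we have $G(\rho)=-\frac12\log(1+\rho)$, so the objective is nonincreasing. For $\rho\le r(\bar a)$ the supremum over $a$ is attained in $[0,\bar a]$. For $\rho\ge r(\bar a)$, both the restricted and the unrestricted supremum involve only $a\ge\bar a$, so the objective is nondecreasing. This proves the first two claims.

Let $h=0$ and let $\rho$ be a minimizer in the box. Define $a\ge0$ by $(1+a+\rho)^{-1}=e(\rho)$. Suppose $r(a)>\rho$. Since $\rho\ge r(0)$, there is $a_1<a$ with $r(a_1)>\rho$. Just to the right of $\rho$ the supremum involves only $[0,a_1]$, so $G$ has slope at most $-1/(2(1+a_1+\rho))<-e(\rho)/2$. The objective then decreases, a contradiction. If $r(a)<\rho$, the same argument applies to the left of $\rho$ with some $a_1>a$. Hence $r(a)=\rho$, and $\hat m=a$ gives a solution of \eqref{eq:SP}.

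Conversely, every solution has $\rho_\bullet=r_\bullet(\hat m_\bullet)$. By \eqref{eq:sign}, $\cP$ is then the value of the objective at $\rho$.
\end{proof}

\subsection{Replacing the Prior}

Call a prior \emph{regular} if it has second moment one, nonzero mean, and a density $w$ relative to $\cN(0,1)$ that is bounded above, bounded away from zero, and Lipschitz. In this subsection both priors are regular and $h$ is fixed. Then $r_\bullet$ is strictly increasing, and its values lie in some interval $[\rho_0,\rho_1]\subset(0,\infty)$. By \eqref{eq:sign}, $G_\bullet(\rho)=-\frac12\log(1+\rho)$ for $\rho\le\rho_0$, and $G_\bullet$ is constant for $\rho\ge\rho_1$.

For $\tau\in[0,1]$, let $\pi=\cN(m,\tau)$ with $m\sim\cN(0,1-\tau)$, and put $d(\tau)=\E[\pi(w)\log\pi(w)]$, where $\pi(w)=\int w\,\dd\pi$. For $\tau=1/(1+a)$, this is the relative entropy between the outputs of the scalar channel under $P$ and under $\cN(0,1)$. Hence $i(a)=\frac12\log(1+a)-d(\tau)$, and
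\begin{align}
G(\rho)=\max_{\tau\in[0,1]}\big\{-d(\tau)-\tfrac12\log(1+\rho\tau)\big\}.\label{eq:Gtau}
\end{align}
The maximizer $\tau(\rho)$ is unique by \eqref{eq:sign}. So $G$ is $C^1$, with
\begin{align}
\vartheta(\rho):=-2G'(\rho)=\frac{\tau(\rho)}{1+\rho\tau(\rho)}.
\end{align}

\subsubsection{Hybrid Models}
For $n=(n_{\su},n_{\sv})$, give the first $n_{\su}$ coordinates of $\bu$ and the first $n_{\sv}$ coordinates of $\bv$ the prior $\cN(0,1)$. The others keep their true priors. Call these two Gaussian blocks together $\bx_B$. For $q\in(0,\infty)^2$ the data $\cD_q$ consist of $\bY$, $\by^h$ and $\by=\sqrt q\,\bx_B+\bz$, with $\bz$ a new standard Gaussian vector. The information density is
\begin{align}
\iota_q=-\log\int e^{\cE_q(\bx)-\cE_q(\bx')}P(\dd\bx'),\qquad\cE_q(\bx')=NH(\bY-\Delta(\bx'))+\tfrac12\|\by^h-\sqrt h\,\bx'\|^2+\tfrac12\|\by-\sqrt q\,\bx'_B\|^2,\label{eq:iota}
\end{align}
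where $P$ is the hybrid prior. Put $\bar\iota_q=\E[\iota_q|\bs]$. Uniformly in $n$ and in bounded $q$,
\begin{align}
\E(\iota_q-\bar\iota_q)^2\le CN.\label{eq:conc}
\end{align}
To see this, write $\bZ=\bm O_1[\diag(\bs),0]\bm O_2$ with Haar matrices in $SO(N)$ and $SO(M)$, and let primes denote the noise assigned by a replica. The gradient of $\iota_q$ in $(\bx,\bz^h,\bz)$ has norm at most
$C\langle\|\bZ'\|_{\op}\|\bx\|+\|(\bz^h,\bz)\|+\|(\bz^h,\bz)'\|\rangle$.
By the Nishimori identity its mean square is $O(N)$. The gradient in $(\bm O_1,\bm O_2)$ has norm at most $CN\|\bZ\|_{\op}\langle\|\Delta(\bx)-\Delta(\bx')\|_F\rangle$, with mean square $O(N^2)$. The Poincar\'e inequality gives \eqref{eq:conc}.

\subsubsection{The Penalized Information}
We have not shown that $\bar\iota_q$ concentrates. To avoid having to, we let the extra SNR depend on $\bs$. Take product grids $\cG_N\subset[\rho_0/2,2\rho_1]^2$ that contain $(\rho_0,\rho_0)$ and $(\rho_1,\rho_1)$ and become dense. By Lemma~\ref{lem:gauss} we may refine them so slowly that $|\cG_N|=o(N)$ and
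\begin{align}
\sum_{q\in\cG_N}\E\big|\iota_q/N-F(q+h)\big|\to0\qquad\text{for }n=(N,M).\label{eq:grid}
\end{align}

Fix events $\cA=\cA_N$, determined by $\bs$, with $\Pb(\cA)\ge\frac12$. In the rest of this subsection all probabilities are conditioned on $\cA$, while $\iota_q$ still denotes the function \eqref{eq:iota}. A \emph{rule} is a map $\rho=\rho(\bs)$ into $\cG_N$. The observer receives $(\cD_\rho,\rho)$, and $\iota^\rho$ is the corresponding information density. Apply \eqref{eq:cond} to each event $\cA\cap\{\rho=q\}$, and sum \eqref{eq:conc} over the grid. Uniformly over rules and over $n$,
\begin{align}
\E(\iota^\rho-\bar\iota_\rho)^2+\E\max_{q\in\cG_N}(\iota_q-\bar\iota_q)^2=o(N^2).\label{eq:rule}
\end{align}
Define
\begin{align}
\Psi_n(\rho)=\E\big[\iota^\rho+n_{\su}G_{\su}(\rho_{\su})+n_{\sv}G_{\sv}(\rho_{\sv})\big],\qquad\Psi_n^*=\inf_\rho\Psi_n(\rho).
\end{align}

Clipping a rule to $[\rho_0,\rho_1]^2$ does not increase $\Psi_n$. Indeed, lowering a component to $\rho_1$ removes information and leaves $G_\bullet$ unchanged. Raising a component from $q$ to $\rho_0$ adds at most $\frac{n_\bullet}2\log\frac{1+\rho_0}{1+q}$ to the information, which the penalty cancels. Forgetting the unclipped value can only remove information. So there are rules with values in $[\rho_0,\rho_1]^2$ and $\Psi_n(\rho)\le\Psi_n^*+1/N$. We call them \emph{optimal}.

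\begin{lemma}\label{lem:dist}
Let $n_{\su}\ge\epsilon N$ and let $\rho$ be optimal. Let $\bm\delta$ be the restriction of $\bx-\bx'$ to the Gaussian block of $\bu$, for a replica $\bx'$. Then
\begin{align}
\|\bm\delta\|^2/n_{\su}-2\vartheta_{\su}(\rho_{\su})\to0\quad\text{in probability}.\label{eq:dist}
\end{align}
\end{lemma}

\begin{proof}
Let $q=q(\rho)\in\cG_N$ differ from $\rho$ only in the $\su$-component, and restrict $\bz$ to the block. Put
$A=\frac12\|\bz+\sqrt{\rho_{\su}}\bm\delta\|^2-\frac12\|\bz+\sqrt{q_{\su}}\bm\delta\|^2$.
Relative to the prior, the posterior has density at most $\exp(\iota^\rho+\cE_\rho(\bx)-\cE_\rho(\bx'))$. So \eqref{eq:iota} gives $\langle e^A\rangle\le e^{\iota^\rho-\iota_q}$, and Markov's inequality gives $A\le\iota^\rho-\iota_q+o_{\Pb}(N)$.

The replica's noise $\bz+\sqrt{\rho_{\su}}\bm\delta$ is standard Gaussian, like $\bz$. Comparing their squared norms gives $\bz^\top\bm\delta=-\sqrt{\rho_{\su}}\|\bm\delta\|^2/2+o_{\Pb}(N)$. Substituting this into $A$,
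\begin{align}
\tfrac12\big(q_{\su}-\sqrt{q_{\su}\rho_{\su}}\big)\|\bm\delta\|^2\ge\iota_q-\iota^\rho-o_{\Pb}(N).\label{eq:touch}
\end{align}

Now compare $\rho$ with the rule that minimizes $\bar\iota_q+\sum_\bullet n_\bullet G_\bullet(q_\bullet)$ over the grid for each $\bs$. By \eqref{eq:rule} and optimality, $\rho$ attains this minimum up to $o(N)$ in $L^1$. Hence the right side of \eqref{eq:touch} is at least $n_{\su}(G_{\su}(\rho_{\su})-G_{\su}(q_{\su}))-o_{\Pb}(N)$. Take $q_{\su}$ to be a grid point nearest to $\rho_{\su}\pm\eta$, and let $N\to\infty$ and then $\eta\downarrow0$. Since $q_{\su}-\sqrt{q_{\su}\rho_{\su}}\sim(q_{\su}-\rho_{\su})/2$, the two signs give the two halves of \eqref{eq:dist}.
\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Fix $\epsilon>0$. Uniformly over $n_{\su},n_{\sv}\ge\epsilon N$, lowering $n_{\su}$ or $n_{\sv}$ by one changes $\Psi_n^*$ by $o(1)$.
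\end{lemma}

\begin{proof}
We treat $\su$, along an arbitrary sequence $n=n(N)$, and omit the index $\su$ from $\rho,w,\tau,\vartheta$ and $G$. Let $j$ be the last coordinate of the Gaussian block. We compare three models that use the same rule:
\begin{itemize}
\item model $+$ is the hybrid model $n$;
\item model $0$ is obtained by deleting the observation $y_j$;
\item model $-$ is obtained from model $0$ by giving $x_j$ the prior $P_{\su}$.
\end{itemize}
Let $\cD$ be the data in model $0$, including the value of the rule, and let $\pi$ be the posterior law of $x_j$ given $\cD$. Let the rule be optimal either for $+$ or for $-$. It suffices to show in both cases that $\Psi_-(\rho)-\Psi_+(\rho)\to0$, since the two cases give the two inequalities between the infima.

\textit{Step 1: \eqref{eq:dist} holds in model $+$.} Only a rule optimal for $-$ needs an argument. The law of $(\cD,\bx,\bx')$ in model $-$ has density $w(x_j)w(x_j')/\pi(w)\ge c$ relative to model $0$. Its law in model $+$ has relative entropy
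$I(\bx;\bx'|\cD)\le I(\bx;y_j|\cD)\le\frac12\log(1+\rho_1)$
with respect to model $0$. So an event of vanishing probability in model $-$ has vanishing probability in model $0$, and then in model $+$. Lemma~\ref{lem:dist} therefore transfers, as coordinate $j$ contributes only $O_{\Pb}(1)$ to $\|\bm\delta\|^2$. From now on we work in model $+$.

\textit{Step 2: $\pi$ is asymptotically Gaussian.} Rotate the Gaussian block together with the corresponding rows of $\bZ$ and entries of $\bz^h,\bz$. This preserves the joint law, $\bs$ and $\iota^\rho$, and it rotates the replicas. Take independent replicas $\bx^1,\dots,\bx^4$. By \eqref{eq:dist} and polarization, the restrictions of $\bx^1-\bx^2$ and $\bx^1-\bx^2+\bx^3-\bx^4$ to the block have squared norms $2\vartheta n_{\su}+o_{\Pb}(N)$ and $4\vartheta n_{\su}+o_{\Pb}(N)$. Given the rule, their laws are rotationally invariant. So their $j$-th coordinates are asymptotically $\cN(0,2\vartheta)$ and $\cN(0,4\vartheta)$. These facts give the first two moments of $|\langle e^{\ii tx_j'}\rangle|^2$, and hence
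\begin{align}
\E\big(|\langle e^{\ii tx_j'}\rangle|^2-e^{-\vartheta(\rho)t^2}\big)^2\to0\qquad(t\in\R).\label{eq:char}
\end{align}

Since $\E\pi=\cN(0,1)$, the tuple $(\rho,\pi,x_j,z_j)$ is tight. Pass to a subsequential limit $(\rho,\pi,x,z)$. In the limit $x\sim\pi$ given $(\rho,\pi)$, $x\sim\cN(0,1)$ given $\rho$, and $z$ is an independent standard Gaussian. The posterior in model $+$ is a continuous function of the tuple, namely
\begin{align*}
\pi^+(\dd t)\propto e^{-(z+\sqrt\rho(x-t))^2/2}\,\pi(\dd t).
\end{align*}
By \eqref{eq:char} and Cram\'er's theorem, the limit $\pi^+$ is almost surely Gaussian with variance $\vartheta=\tau/(1+\rho\tau)$, where $\tau=\tau(\rho)$. Removing the Gaussian factor gives $\pi=\cN(m,\tau)$ for some random $m$. Since $x\sim\cN(0,1)$ given $\rho$, we must have $m\sim\cN(0,1-\tau)$ given $\rho$.

\textit{Step 3: the increment.} The information densities of models $0$ and $-$ are $\iota^\rho-L$ and $\iota^\rho-L-\log\pi(w)$, where
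\begin{align*}
L=-\frac{z_j^2}2-\log\int e^{-(z_j+\sqrt\rho(x_j-t))^2/2}\,\pi(\dd t).
\end{align*}
Passing to model $-$ multiplies the underlying law by $w(x_j)$. Thus, exactly,
\begin{align}
\Psi_-(\rho)-\Psi_+(\rho)=\E\big[(w(x_j)-1)\iota^\rho\big]-\E\big[w(x_j)(\log\pi(w)+L)\big]-\E G(\rho).\label{eq:incr}
\end{align}

Consider the first term. By rotational invariance we may replace $w(x_j)$ by its conditional mean $\bar w$ given the norm of the block. Let $w_k$ be the coefficients of $w$ in the orthonormal Hermite basis, and let $\bm\theta,\bm\theta'$ be independent uniform unit vectors in $\R^{n_{\su}}$. Then
\begin{align*}
\E(\bar w-1)^2=\sum_{k\ge1}w_k^2\,\E(\bm\theta^\top\bm\theta')^k\le C\,\E(\bm\theta^\top\bm\theta')^4\le C/n_{\su}^2.
\end{align*}
Here odd powers have mean zero, and $w_2=0$ because the second moments agree. The variable $\bar w-1$ is centered and independent of $\bs$. So the first term equals $\E[(\bar w-1)(\iota^\rho-\bar\iota_\rho)]$, which is $o(1)$ by \eqref{eq:rule}.

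The integrand of the second term is continuous in $(\rho,\pi,x_j,z_j)$ and is bounded in $L^2$ by Jensen's inequality. We may therefore evaluate it in the limit of Step~2. There $\E[w(x)\log\pi(w)|\rho]=d(\tau)$, and
\begin{align*}
L=\frac12\log(1+\rho\tau)-\frac{z^2}2+\frac{(z+\sqrt\rho(x-m))^2}{2(1+\rho\tau)}.
\end{align*}
Since $\E[(x-m)^2|x,\rho]=\tau^2x^2+\tau(1-\tau)$ and $\E w(x)=\E w(x)x^2=1$, we get $\E[w(x)L|\rho]=\frac12\log(1+\rho\tau)$. By \eqref{eq:Gtau}, the last two terms of \eqref{eq:incr} cancel in the limit.
\end{proof}

\subsection{Final Steps}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:MI}]
Let the priors and the potential be regular. By \eqref{eq:grid}, \eqref{eq:rule} and Lemma~\ref{lem:var}, $\Psi^*_{(N,M)}/N\to I(h)$. By Lemma~\ref{lem:replace}, $\Psi_n^*/N$ has the same limit for $n_{\su}=n_{\sv}=\lceil\epsilon N\rceil$. For this $n$, the penalty and the observation $\by$ contribute $O(\epsilon N)$, and revealing the rule contributes at most $\log|\cG_N|$. By \eqref{eq:cond} and Lemma~\ref{lem:cont},
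\begin{align*}
\Psi_n^*=\E[\iota_N(h)|\cA]+O(\sqrt\epsilon N)+o(N).
\end{align*}
Hence $\E[\iota_N(h)|\cA]/N\to I(h)$. Apply this with $\cA$ the whole space, and with $\cA$ the more likely of $\{\E[\iota_N(h)|\bs]\ge NI(h)\}$ and its complement. It follows that $\E[\iota_N(h)|\bs]/N\to I(h)$ in $L^1$. Now \eqref{eq:conc} with $n=(0,0)$ gives \eqref{eq:main}.

Every prior is a limit of regular ones in the quadratic Wasserstein distance: truncate, shift, mollify, rescale, and mix in a little of $\cN(0,1)$. By Lemma~\ref{lem:cont}, the left side of \eqref{eq:main} is continuous under this approximation, uniformly in large $N$. The same lemma at $\lambda=0$ shows that $i_\bullet$ converges uniformly on $[0,\bar a]$. By Lemma~\ref{lem:var}, the right side is then continuous too. Lemma~\ref{lem:gas} restores the original potential.

The assertion about \eqref{eq:SP} is Lemma~\ref{lem:var}. The identity with the functional of \cite{source} is verified in Appendix~\ref{app:RS}.
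\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MMSE}]
For small $h'$, choose a minimizer $\rho(h')$ of \eqref{eq:main} in a common box from Lemma~\ref{lem:var}. Uniqueness gives $\rho(h')\to\rho^*$ as $h'\to0$, where $e_\bullet(\rho^*)=1-m^*_\bullet$. Therefore, as $h,h'\to0$,
\begin{align*}
I(h')-I(h)\ge F(\rho(h')+h')-F(\rho(h')+h)=\sum_\bullet\frac{\alpha_\bullet}2(1-m_\bullet^*)(h'_\bullet-h_\bullet)+o(\|h'-h\|).
\end{align*}
The proof of \eqref{eq:touch} uses only that a block is observed in Gaussian noise at a positive SNR. Apply it to all of $\bu$, observed through $\by^h$, with $h=(\eta,\eta)$ and $h'=(q,\eta)$. By \eqref{eq:main},
\begin{align*}
\big(q-\sqrt{q\eta}\big)\frac{\|\bu-\bu'\|^2}{2N}\ge I(h')-I(h)-o_{\Pb}(1).
\end{align*}
Let $q\to\eta$ from each side. This shows that $\|\bu-\bu'\|^2/N$ is within $o_\eta(1)+o_{\Pb}(1)$ of $2(1-m^*_{\su})$, where $o_\eta(1)$ is deterministic and vanishes with $\eta$. Since $\|\bu\|^2/N$ and $\|\bu'\|^2/N$ tend to one in $L^1$, the first limit in \eqref{eq:mmse} follows. The second is proved in the same way. Finally, the normalized MMSE equals $1-\E[(\bu^\top\bu')(\bv^\top\bv')]/(NM)$. The product is dominated by $\frac12(\|\bu\|^2\|\bv\|^2+\|\bu'\|^2\|\bv'\|^2)$, which is uniformly integrable after division by $NM$.
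\end{proof}

\section{Conclusion and Future Work}

The replica formula for \eqref{eq:model} follows from an entropy computation for Gaussian priors and a one-coordinate replacement. The replacement uses the matrix model only through rotational invariance and the regularity estimates \eqref{eq:H} and \eqref{eq:conc}. It is natural to try it on symmetric spiked matrices and on regression with RI designs. It also remains to characterize the priors and potentials for which \eqref{eq:mmse} holds with no side information.

\appendices

\section{Proof of Lemma~\ref{lem:gas}}\label{app:gas}

\textit{Construction}. As $\eta\downarrow0$, the total variation of $\min(W,\eta)$ on $\Lambda$ is $\int_{\Lambda\cap\{0<W<\eta\}}|W'|\to0$. The function $V_0+\min(W,\eta)$ equals $V$ near $K$ and exceeds $V_0$ off $K$. Mollify it away from $K$, and extend it beyond $\Lambda$ to a regular potential $\hat V$ that stays above $V_0$. This is possible because $V_0\to-\infty$ at $0$ and $V_0=O(\log\gamma)$ at infinity. The function $\hat W=\hat V-V_0$ has zero set $K$ and satisfies the confinement conditions of Assumption~\ref{ass}.

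\textit{Eigenvalues away from $K$}. We use the Bernstein--Walsh argument \cite{st}, which applies to both potentials. Given the other eigenvalues of $\bZ\bZ^\top$, a randomly labelled one has density proportional to $|p(\gamma)|\gamma^\kappa e^{-NQ(\gamma)/2}$. Here $p$ is monic of degree $N-1$, and $\kappa=(M-\alpha N-1)/2=o(N)$.

The function $U$ is continuous on $\mathbb C$. The function $\log|p|-NU$ is subharmonic off $\supp\mu$ and tends to $-\infty$ at infinity. It therefore attains its maximum at some $\gamma_0\in\supp\mu$, which gives
\begin{align*}
|p(\gamma)|e^{-NQ(\gamma)/2}\le|p(\gamma_0)|e^{-NQ(\gamma_0)/2}e^{-NW(\gamma)/2}.
\end{align*}
It also gives $|p|\le e^{o(N)}|p(\gamma_0)|$ on the disc of radius $1/N$ about $\gamma_0$. By Cauchy's estimate, $|p|\ge|p(\gamma_0)|/2$ on an interval of length $e^{-o(N)}$ around $\gamma_0$. Hence the conditional density is at most $\gamma^\kappa e^{-NW(\gamma)/2+o(N)}$, uniformly in the other eigenvalues.

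Outside a neighbourhood of $K$ we have $W\ge c(1+\log_+\gamma)$. Near $0$, either $W\ge c|\log\gamma|$ or $\kappa\ge-\frac12$. So the probability of an eigenvalue outside the neighbourhood is at most $e^{-cN}$, and $\log\gamma$ and $\gamma$ have bounded moments. For $\hat V$ the same holds for $\|\bZ\|_{\op}$, by a union bound.

\textit{Coupling}. Let $\cA$ be the event that the spectrum lies in a neighbourhood of $K$ on which $V=\hat V$. The two ensembles agree when conditioned on $\cA$. So their empirical laws have the same limit, and they can be coupled to coincide and lie in $\cA$ outside an event of probability $O(e^{-cN})$. Where they coincide, \eqref{eq:cond} shows that the information densities differ by at most $2$ in $L^1$.

The exceptional event contributes $o(1)$, because $\E\iota_N(h)^2\le N^C$ in both models. To check this bound, let $p_{\rm C}$ be a product of Cauchy densities and write
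\begin{align*}
\iota_N=\log p(\cD|\bx)-\log p_{\rm C}(\cD)+\log\frac{p_{\rm C}(\cD)}{p(\cD)}.
\end{align*}
By \eqref{eq:markov}, the positive part of the last term and the negative part of $\iota_N$ have exponential tails. The middle term is at most $CN^2\log(2+\|\cD\|)$. The first is at most $CN^2\log N+CN\sum_k|\log s_k|$. Indeed, $Q$ is bounded below, and the normalizing integral is at least $e^{-CN^2\log N}$, as one sees by restricting it to a Frobenius ball of radius $\frac12$ about $[\bI,0]$. \hfill$\square$

\section{Evaluation of the Replica Symmetric Functional}\label{app:RS}

This appendix shows that the formula of \cite{source} equals $-\cP$. It is not needed for \eqref{eq:main} or \eqref{eq:mmse}. Fix a solution of \eqref{eq:SP}.

\textit{Notation}. Let $\bar\mu$ be the law of $\pm\sqrt\gamma$ for $\gamma\sim\mu$, and let $\omega=\bar\mu\bI+(\alpha-1)\diag(0,1)\delta_0$. For matrix functions of $s$ with even diagonal and odd off-diagonal entries, put
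\begin{align*}
(\bm A,\bK)=\int\Tr[\bm A^\top\bK\,\omega(\dd s)],\qquad\bK^\sharp(\zeta)=\int\frac{\bK(s)\,\omega(\dd s)}{\zeta-s},\qquad\text{so that }\bI^\sharp=\bC.
\end{align*}
The contour $\Gamma_{\mathsf x}$ of \cite{source} surrounds the positive part of $\supp\bar\mu$ in the right half-plane. Let $\Gamma$ be its union with its mirror image and with a small circle about $0$, inside which we set $\beta=0$. By \eqref{eq:J},
\begin{align}
\bT=D\bI-\lambda\beta\bsig(\bI-\lambda\bC\bsig)\label{eq:Tan}
\end{align}
continues $\bT$ analytically, as a function of $s$, to the interior of $\Gamma$.

In the notation of \cite[Appendix~A]{source} we have $\tilde m_\bullet=-\rho_\bullet$, $\tilde{\mathcal G}_\bullet=(\bT+\bR)_{\bullet\bullet}$, $2\tilde G_{\su\sv}=T_{\su\sv}$ and $\tilde{\mathcal G}_{\su}\bar{\mathcal D}=\det(\bT+\bR)$. In matrix form, the self-consistency relations listed there are
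\begin{align}
\bM=\bK^\sharp,\quad(\bT+\bR)\bK=\bR-\tilde\bM,\quad\hat\bM=-2\lambda^2\beta\,\bsig(\bsig-\lambda\bC)\bsig\,\bM\,(\bsig-\lambda\bC)^{-1},\quad\tilde\bM(s)=\frac1{4\pi\ii}\oint_\Gamma\frac{\hat\bM(\zeta)\,\dd\zeta}{\zeta-s}.\label{eq:lin}
\end{align}
The contour term of $f_{\mathsf{RS}}$ is $\frac1{4\pi\ii}\oint_{\Gamma_{\mathsf x}}\Tr\hat\bM^\top\bM=\frac12(\tilde\bM,\bK)$. Collecting the other terms by Schur complements gives
\begin{align*}
f_{\mathsf{RS}}={}&\tfrac12(\tilde\bM,\bK)+\tfrac12\big(\tilde\bM-\bR,\bSig(\tilde\bM-\bR)\big)-F(\rho)\\
&+\sum_\bullet\alpha_\bullet\Big[\frac{\hat m_\bullet}2-i_\bullet(\hat m_\bullet)-\frac12\log(1-m_\bullet)-\frac{m_\bullet}{2(1-m_\bullet)}+\frac{\rho_\bullet e_\bullet(\rho)}2\Big].
\end{align*}
By \eqref{eq:SP} and \eqref{eq:lin}, this is
\begin{align}
f_{\mathsf{RS}}=-\cP+\tfrac12\Big[(\bR,\bK)-\sum_\bullet\alpha_\bullet\rho_\bullet m_\bullet\Big].\label{eq:rest}
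\end{align}

\textit{The bracket vanishes}. If $\bR=0$, then $\bK=0$ solves \eqref{eq:lin} and the bracket is zero for every solution. Otherwise $\bSig$ is bounded, because $\bT\succeq0$ and $T_{\bullet\bullet}\ge1$. The two matrices multiplying $\bM$ in \eqref{eq:lin} are symmetric. Hence $\bK\mapsto(\bT+\bR)\bK+\tilde\bM$ is symmetric for $(\cdot,\cdot)$, and $(\bR,\bK)$ is the same for all solutions. It suffices to exhibit one.

Put $\bE=\bSig^\sharp$ and $\bPhi=(\bT+\bR)\bE-\bC$. The latter equals $\int\frac{\bT(\zeta)-\bT(s)}{\zeta-s}\bSig(s)\,\omega(\dd s)$, so it is analytic inside $\Gamma$. We claim that a solution is
\begin{align}
\bK=\bI-\bSig+\lambda\bSig(\beta\bI+\bPhi)\bsig,\qquad\bM=\bC-\bE+\lambda\bE\bsig\bC.\label{eq:sol}
\end{align}
To prove $\bM=\bK^\sharp$, compare singularities. Write $\pm$ for boundary values on the real axis. By \eqref{eq:factor}, $\bsig\bC_+\bsig=\beta\bI-\bC_-$. So the jump of $\bE\bsig\bC$, divided by the jump of $c_1$, is
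\begin{align*}
\bSig\bsig\bC_++\bE_-\bsig=\bSig(\beta\bI+\bPhi)\bsig.
\end{align*}
At $0$, both $\bE\bsig\bC$ and $(\bSig(\beta\bI+\bPhi)\bsig)^\sharp$ have at most a simple pole, with residue $(\alpha-1)E_{\sv\su}(0)\diag(0,1)$. Both vanish at infinity. Near $\supp\bar\mu$, a product of Cauchy transforms of $L^2$ functions is of Hardy class $H^1$, so it is determined by its jump. Hence the two functions agree, and $\bM=\bK^\sharp$.

Next, insert \eqref{eq:sol} into the formula for $\hat\bM$ and use \eqref{eq:Tan}:
\begin{align*}
\tfrac12\hat\bM&=-\lambda^2\beta\bsig\big[\bC-(\bI-\lambda\bC\bsig)\bE\big]\bsig\\
&=\big[\bI-\bT-\lambda(\beta\bI+\bPhi)\bsig\big]+\big[(D-1)\bI+\lambda\big((D\bI+\bR)\bE-\bC\big)\bsig\big].
\end{align*}
The first bracket is analytic inside $\Gamma$. The second is analytic outside $\Gamma$ and vanishes at infinity. So $\tilde\bM$ is the first bracket, and $(\bT+\bR)\bK=\bR-\tilde\bM$, as claimed. Finally,
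\begin{align*}
\int\bK\,\dd\omega=\lim_{\zeta\to\infty}\zeta\bM(\zeta)=\diag(1,\alpha)-\int\bSig\,\dd\omega=\diag(m_{\su},\alpha m_{\sv}).
\end{align*}
Thus the bracket in \eqref{eq:rest} vanishes.

\textit{The additive constants}. With $\bB$ as in \eqref{eq:res}, the sum $\log\varphi_{\alpha,\lambda}+\psi_{\alpha,\lambda}$ is
\begin{align*}
\frac1{2\pi\ii}\oint_{\Gamma_{\mathsf x}}\beta\,\Big\{\log\det(\bsig-\lambda\bC)+\log\det(\bsig+\lambda\bB)-\lambda\Tr\big[(\bsig+\lambda\bB)^{-1}\bB\big]\Big\}\dd\zeta.
\end{align*}
Since $\bsig+\lambda\bB=\bsig(\bsig-\lambda\bC)^{-1}\bsig$, the logarithms cancel and the trace is $\Tr(\bsig\bC)=0$. Hence $\log\varphi_{\alpha,\lambda}+\psi_{\alpha,\lambda}+f_{\mathsf{RS}}=-\cP$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}

Here $Q(\gamma)=2\gamma^2-8\gamma$ and $\mu$ is the semicircle law on $[1,3]$. The function $W$ is positive off $[1,3]$, including at $0$, and Assumption~\ref{ass} holds. For standard Gaussian priors $r\equiv0$. So the only solution of \eqref{eq:SP} has $\rho=0$, and \eqref{eq:mass} gives $m^*_{\su}=\nu^{\rm sing}_{\su\su}(\R)$ and $\alpha m^*_{\sv}=\nu^{\rm sing}_{\sv\sv}(\R)$.

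We have $D(\gamma)=1-\cS_\mu(\gamma)(\gamma\cS_\mu(\gamma)+1)$, with $\cS_\mu(1)=-2$ and $\cS_\mu(3)=2$. Thus $D(0)>0$, $D(1)=-1$, $D(3)=-13$ and $D(\infty)=1$. So $D$ has a zero in $(0,1)$ and another in $(3,\infty)$. At each of them $c_1c_2=1$, so $B_{\su\su}=c_1/D$ and $B_{\sv\sv}=c_2/D$ have poles. Hence $\nu_{\su\su}$ and $\nu_{\sv\sv}$ have two common atoms.

The posterior given $\bY$ is invariant under the simultaneous reflection of $\bm a_k$ and $\bm b_k$, separately for each $k$, and under $\bv_0\mapsto-\bv_0$. So $\E[\bu\bv^\top|\bY]$ is diagonal in the singular basis, and
\begin{align*}
\frac1{N^2}\E\big\|\E[\bu\bv^\top|\bY]\big\|_F^2\le\frac1{N^2}\E\sum_k\chi_{k,\su}^2\chi_{k,\sv}^2\le\E\big(\nu_{N,\su\su}\otimes\nu_{N,\sv\sv}\big)\{(\gamma,\gamma):\gamma\in\R\}.
\end{align*}
The diagonal is closed, and the total masses are uniformly integrable. The $\limsup$ of the right side is therefore at most $\sum_\gamma\nu_{\su\su}\{\gamma\}\,\nu_{\sv\sv}\{\gamma\}$. Because there are two common atoms, this sum is strictly less than $\nu^{\rm sing}_{\su\su}(\R)\,\nu^{\rm sing}_{\sv\sv}(\R)=\alpha m^*_{\su}m^*_{\sv}$. The normalized MMSE is $1-(NM)^{-1}\E\|\E[\bu\bv^\top|\bY]\|_F^2$, so the claim follows. \hfill$\square$

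\end{document}
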